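# The limits of convex M-estimation in a multi-phase random regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random design regression with $K$ fixed jumps, a convex M-estimator uses one loss for the regression parameters and for all the change-points. We determine, up to universal constants, how much the choice of this loss can achieve when the error density is known, positive and of finite Fisher information. Accuracy is measured on the limit law: by the variance for the regression parameters, and by the mean absolute error for a change-point. For a single change-point, the smallest error over all convex losses is given by an explicit functional of the error law. We then compare a common loss with the best convex loss for each parameter. In the worst case over jumps and error laws, the efficiency that it can guarantee to all parameters is of order $K^{-2}$. This remains true for unimodal errors and for symmetric errors. For errors that are both symmetric and unimodal, the order is $\log(K+1)/K$.

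## 1 Introduction

When a regression function jumps at unknown values of a random covariate, its coefficients are estimated at rate $n^{-1/2}$ and its change-points at rate $n^{-1}$. These rates are shared by the usual criteria, but the limit laws are not. What can still be improved is therefore the spread of the limit laws.

The least squares method is studied by Chan (1993), Bai and Perron (1998) and, recently, Grønneberg et al. (2026).

For the likelihood method, Hinkley (1970) expresses the error through two random walks, and Koul and Qian (2002) treat two-phase regression. Bayes estimators, and bounds over all estimators, are studied by Ibragimov and Has'minskii (1981), Dachian and Negri (2011) and Yu (2012).

For a general convex loss, the limit law is due to Koul et al. (2003) for two linear phases and to Ciuperca (2007) for several nonlinear phases. Mukherjee et al. (2021) compare the tails of this law for the quadratic, Huber and absolute losses. In regression without change-points, Feng et al. (2024) find the convex loss of smallest asymptotic variance, and Compton and Schramm (2026) prove a barrier for all convex losses in a planted model. We know of no characterization of the best convex loss for a fixed jump, nor of any result on whether one loss can suit several jumps.

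This paper answers both questions up to universal constants. We first show that the smallest mean absolute error attainable by a convex loss at a jump $d$ is of order $1/H(d)$. Here $H$ is built from the concentration functions of the error on its dyadic quantile cells. Dyadic quantiles also appear in Wang and Gao (2026), who use them to bound Hellinger distances under shape constraints. Our result needs no such constraint.

We then find the efficiency that a single convex loss can guarantee to all parameters together.

| Error density | Worst case over the density and the $K$ jumps |
|---|---|
| arbitrary, or unimodal, or symmetric | $K^{-2}$ |
| symmetric and unimodal | $\log(K+1)/K$ |
| log-concave, when $-\log$ of the density is an allowed loss | $1$ |

The last line follows from classical arguments and is included for comparison. The first has a version for each given set of jumps, with $K$ replaced by the number of dyadic scales that they occupy. Thus the estimator of Ciuperca (2007), even with the best possible loss, can be improved by a factor of order $K^2$ by combining fits made with different convex losses. Such combinations never gain more. Already for $K=1$, a loss that is optimal for the regression parameters can have arbitrarily small efficiency for the change-point.

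Section 2 sets out the model and the efficiencies. Section 3 contains the theorems and their proofs. The lemmas, which mostly concern random walks, are in the Appendix.

## 2 Notations and model

We observe independent copies of $(X,Y)$, where
$$
Y=\sum_{k=0}^K h_{\alpha_k}(X)\,1_{\tau_k<X\le\tau_{k+1}}+\varepsilon,\qquad -\infty=\tau_0<\tau_1<\dots<\tau_{K+1}=\infty .
$$
The covariate $X$ has density $\varphi$ and is independent of $\varepsilon$. The jumps $d_k=h_{\alpha_k}(\tau_k)-h_{\alpha_{k-1}}(\tau_k)$ are nonzero. We use two classes.

**(A)** $\mathcal G$ is the class of positive, absolutely continuous error densities $g$ with finite variance and finite Fisher information.

**(C)** For a given $g$, $\mathcal C$ is the class of convex losses $\rho$ whose right derivative $\psi$ is non-constant and satisfies $E\psi(\varepsilon)=0$ and $E\psi^2(\varepsilon+y)<\infty$ for all $y$.

Translating $g$ and $\rho$ together changes nothing below, so $E\varepsilon=0$ can always be arranged. A loss in $\mathcal C$ is *regular* if $\psi$ is bounded and strictly increasing. The class $\mathcal C$ contains all the losses allowed by Ciuperca (2007), and regular losses satisfy the conditions imposed there. Our lower bounds on the error hold over $\mathcal C$, and our upper bounds are attained by regular losses.

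The letters $c,C$ denote positive **universal** constants, which may change from line to line. The symbol $\asymp$ means equality up to such constants.

Write $\mu=d\psi$ for the Stieltjes measure of $\psi$, and put
$$
V(\rho)=\frac{E\psi^2(\varepsilon)}{(\int g\,d\mu)^2},\qquad \xi^\pm=\rho(\varepsilon\pm d)-\rho(\varepsilon).
$$
Let $\Pi(\rho,d)$ be the smallest minimizer of the two-sided compound Poisson process of rate one with jumps $\xi^+$ on the right and $\xi^-$ on the left.

Under the regularity conditions of Ciuperca (2007, Theorem 3.2), the M-estimator with loss $\rho$ has the following limits. The regression parameters are asymptotically normal, with covariance equal to $V(\rho)$ times a matrix that does not depend on $\rho$. The variable $n(\hat\tau_k-\tau_k)$ converges in law to $\Pi(\rho,d_k)/\varphi(\tau_k)$. As in Feng et al. (2024), we write $\int g\,d\mu$ for the derivative of $E\psi(\varepsilon+y)$ at $0$. By dominated convergence the two agree for every regular loss, and for every loss in $\mathcal C$ under the densities constructed below.

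Our results concern these limit laws, so no further condition on $h_\alpha$ or $\varphi$ will be used. Define
$$
R(\rho,d)=E|\Pi(\rho,d)|,\qquad R^*(d)=\inf_{\rho\in\mathcal C}R(\rho,d),\qquad V^*=\inf_{\rho\in\mathcal C}V(\rho),
$$
and the efficiencies
$$
e_0=\frac{V^*}{V(\rho)},\qquad e_k=\frac{R^*(d_k)}{R(\rho,d_k)},\quad 1\le k\le K .
$$
Each is a ratio of sample sizes giving the same accuracy. We also write
$$
\underline e(\rho,\delta)=\inf_{\delta\le|d|\le2\delta}\frac{R^*(d)}{R(\rho,d)}\quad(\delta>0),\qquad \underline e(\rho,0)=e_0,\qquad d_0=0 .
$$

Let $(S_m)_{m\in\mathbb Z}$ be the embedded walk. Thus $S_0=0$, and $(S_m)_{m\ge0}$ and $(S_{-m})_{m\ge0}$ are independent walks with steps $\xi^+$ and $\xi^-$. Their first minimizers are denoted by $L^+$ and $L^-$. The smallest minimizer over $\mathbb Z$ is $L$. Changing the sign of $d$ reflects the walk, and our proofs apply equally to the largest minimizer. We therefore take all jumps positive. Then
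$$
\frac{\xi^+}{d}=\psi(\varepsilon)+\frac1d\int_0^d\mu((\varepsilon,\varepsilon+u])\,du,\qquad
\frac{\xi^-}{d}=-\psi(\varepsilon)+\frac1d\int_0^d\mu((\varepsilon-u,\varepsilon])\,du. \tag{1}
$$
Both steps have positive mean and finite variance. With $\Psi(y)=(\rho(y+d)-\rho(y))/d$, we have $\xi^+=d\Psi(\varepsilon)$ and $\xi^-=-d\Psi(\varepsilon-d)$. The function $\Psi$ is non-decreasing, and $\psi(y)\le\Psi(y)\le\psi(y+d)$.

Given $L$, the variable $|\Pi|$ is a sum of independent unit exponentials. Their number is $L$ if $L\ge1$ and $|L|+1$ otherwise. Hence
$$
E|L|\le R(\rho,d)\le 1+E|L|. \tag{2}
$$
Conditioning on a Poisson count and using Jensen's inequality also gives
$$
P(|L|\le m)\le A\sqrt m\ \text{ for all }m\ge1
\quad\Longrightarrow\quad
P(|\Pi|\le x)\le A\sqrt x,\quad R\ge\frac1{3A^2}. \tag{3}
$$

Let $G$ be the distribution function of $\varepsilon$ and let $q=\min(G,1-G)$. Define the quantiles $z_j$ by $G(z_{-j})=1-G(z_j)=2^{-j-1}$ for $j\ge0$. The *cells* are $I_j=[z_j,z_{j+1})$, $j\in\mathbb Z$. Their probabilities $p_j$ are $\dots,\frac18,\frac14,\frac14,\frac18,\dots$, and $p_j\le q\le2p_j$ on $I_j$.

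For sequences, put $\langle a,b\rangle=\sum_jp_ja_jb_j$, with norm $\|\cdot\|$. For a measure, $\|\mu\|$ is the norm of the sequence $(\mu(I_j))_j$. The central quantities are
$$
Q_j(d)=\sup_yP(y\le\varepsilon\le y+d\mid\varepsilon\in I_j),\qquad H(d)=\sum_jp_jQ_j(d)^2 .
$$
The function $H$ is non-decreasing, $H\le1$, and $H(2d)\le4H(d)$. We also put
$$
s_j(d)=Q_j(d)/d,\qquad s_j(0)=p_j^{-1}\sup_{I_j}g,\qquad H_0=\|s(0)\|^2,
$$
so that $s_j(d)\le s_j(0)$.

For $\delta>0$, a point $y\in I_j$ is *$\delta$-good* if both $[y-\delta/2,y)$ and $(y,y+\delta/2]$ have probability at least $p_jQ_j(\delta)/4$. It is *$0$-good* if $g(y)\ge p_js_j(0)/2$. Every cell contains good points. For $\delta>0$, take a subinterval of $I_j$ of length at most $\delta/2$ and probability at least $p_jQ_j(\delta)/2$, and bisect its probability.

Finally, $[y]$ is the unit mass at $y$. For a finite nonzero measure $\mu$, $\rho_\mu$ is the loss in $\mathcal C$ with $d\psi=\mu$. It is regular if $\mu\ge dG$. Note that $\|dG\|\le1$.

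## 3 Asymptotic efficiency

We treat one change-point first, and then all the parameters together.

### 3.1 The best convex loss for one change-point

**Theorem 3.1.** *Let $g\in\mathcal G$ and $d>0$.*

*(i) For every $\rho\in\mathcal C$ and $x>0$, we have $P(|\Pi(\rho,d)|\le x)\le18\sqrt{xH(d)}$.*

*(ii) We have $R^*(d)\asymp1/H(d)$. Moreover, $H_0<\infty$ and $V^*\asymp1/H_0$.*

Feng et al. (2024) compute $V^*$ exactly. We include its order only because it is needed in this form.

**Proof of Theorem 3.1.** *(i)* Write $H=H(d)$ and let $y\in I_j$. A cell contained in $[y,y+d]$ has $Q_i(d)=1$, hence $p_i\le H$. Such cells have total probability at most $4H$. If the last cell met by $[y,y+d]$ is neither $I_j$ nor $I_{j+1}$, it is adjacent to one of them and has probability at most $2H$. Therefore
$$
P(y\le\varepsilon\le y+d)\le p_jQ_j(d)+p_{j+1}Q_{j+1}(d)+6H .
$$
Let $\phi:\mathbb R\to[0,1]$ be non-decreasing. Integrate the last bound against $d\phi$, then apply the Cauchy–Schwarz inequality and Lemma 4.1(ii):
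$$
E[\phi(\varepsilon)-\phi(\varepsilon-d)]\le6H+(1+\sqrt2)\sqrt H\,\|d\phi\|\le6H+4\sqrt{H\operatorname{Var}\phi(\varepsilon)} . \tag{4}
$$

We now use an interpolation in the manner of Russo (1981). Fix integers $l$ and $m\ge1$, and $t\in[0,1]$. Let $Z_i$, $i\in\mathbb Z$, be independent, distributed as $\varepsilon-d$ for $i\le0$ and as $\varepsilon$ for $i>m$. For $1\le i\le m$, let $Z_i$ follow the mixture of these two laws with weight $t$ on the law of $\varepsilon$.

Let $A$ be the event that the smallest minimizer of the walk with increments $\Psi(Z_i)$ is at most $l$, and let $\beta(t)=P(A)$. Then $\beta(1)=P(L\le l)$ and $\beta(0)=P(L+m\le l)$.

The event $A$ is increasing in each $Z_i$, so $\phi_i(z)=P(A\mid Z_i=z)$ is non-decreasing. The variables $\phi_i(Z_i)-\beta(t)$ are the projections of $1_A-\beta(t)$ on mutually orthogonal subspaces. Hence
$$
t\sum_{i=1}^m\operatorname{Var}\phi_i(\varepsilon)\le\sum_{i=1}^m\operatorname{Var}\phi_i(Z_i)\le\frac14 .
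$$
Differentiating the product measure and using (4), we obtain
$$
\beta'(t)=\sum_{i=1}^mE[\phi_i(\varepsilon)-\phi_i(\varepsilon-d)]\le6mH+2\sqrt{mH/t}.
$$
Thus $P(l-m<L\le l)\le\min(1,\,6mH+4\sqrt{mH})\le10\sqrt{mH}$. It follows that $P(|L|\le m)\le10\sqrt{3mH}$, and (3) gives the claim.

*(ii)* Let $J$ be a finite set of indices, let $a=s(0)1_J$, and let $\mu=\sum a_j[y_j]$ with $0$-good points $y_j\in I_j$. Lemma 4.5 gives $V(\rho_\mu)\le C/\|a\|^2$. Since $\int g\,d\mu=-\int\psi g'$, the number $V(\rho_\mu)$ is at least the inverse Fisher information. Letting $J$ grow proves that $H_0<\infty$.

For every $\rho\in\mathcal C$, Lemma 4.1(ii) gives $\int g\,d\mu\le\sqrt{H_0}\,\|\mu\|\le\sqrt{2H_0E\psi^2(\varepsilon)}$. So $V^*\ge1/(2H_0)$. The bound $R^*(d)\ge c/H(d)$ follows from (i).

For the upper bounds, let $\delta\in\{0,d\}$. Take $J$ finite with $\|s(\delta)1_J\|^2\ge\|s(\delta)\|^2/2$, and put $a=s(\delta)1_J/\|s(\delta)\|$. With $\delta$-good points $y_j\in I_j$, set
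$$
\mu_\delta=dG+\sum_ja_j[y_j]. \tag{5}
$$
Then $\|\mu_\delta\|\le2$ and $\langle a,s(\delta)\rangle\ge\|s(\delta)\|/2$, and Lemma 4.5 concludes the proof. $\Diamond$

We record a consequence of Theorem 3.1, Lemma 4.5 and the inequality $H(2\delta)\le4H(\delta)$. Let $\delta\ge0$, let $a\ge0$ be finitely supported, and let $\rho_\mu$ be regular. If $\mu$ has mass at least $a_j$ at a $\delta$-good point of each $I_j$, then
$$
\underline e(\rho_\mu,\delta)\ge c\,\frac{\langle a,s(\delta)\rangle^2}{\|\mu\|^2\,\|s(\delta)\|^2}. \tag{6}
$$

### 3.2 One loss for all the parameters

In the worst case, the square roots of the efficiencies must share a fixed budget.

**Theorem 3.2.** *(i) Let $g\in\mathcal G$, let the jumps be arbitrary, and let $w_0,\dots,w_K>0$ have sum one. There is a regular loss such that $e_k\ge\underline e(\rho,d_k)\ge cw_k^2$ for $0\le k\le K$.*

*(ii) Suppose that $d_1,\dots,d_K$ lie in distinct intervals $[2^i,2^{i+1})$, and let $\eta\in(0,1)$. There is a unimodal $g\in\mathcal G$, and there is a symmetric $g\in\mathcal G$, with the following property. For every $\rho\in\mathcal C$ there are $w_0,\dots,w_K\ge0$, with sum at most $1+\eta$, such that $e_0\le w_0^2$ and, for $k\ge1$ and $x>0$,*
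$$
e_k\le Cw_k^2,\qquad P\big(|\Pi(\rho,d_k)|\le xR^*(d_k)\big)\le Cw_k\sqrt x .
$$

The last inequality shows that the loss of accuracy affects the quantiles of the error as well as its mean.

**Proof of Theorem 3.2.** *(i)* Take $\mu=\sum_kw_k\mu_{d_k}$, with $\mu_\delta$ as in (5). Then $\|\mu\|\le2$, and (6) applies at each $d_k$.

*(ii)* Rescaling by a power of two, we may assume that all $d_k\le1$.

• *Bounds valid for any loss.* Since $\psi(\varepsilon)$ is centered,
$$
\int q\,d\mu=E[\psi(\varepsilon)\operatorname{sign}(\varepsilon-z_0)]\le E|\psi(\varepsilon)| . \tag{7}
$$
Let $\nu$ be the probability measure proportional to $q\,d\mu$. By (1),
$$
E\xi^+\le d\int[G(y)-G(y-d)]\,d\mu(y).
$$
By (1) and the Marcinkiewicz–Zygmund inequality,
$$
E(S_m)_+\ge\frac d2E\Big|\sum_{i\le m}\psi(\varepsilon_i)\Big|\ge cd\,E\Big(\sum_{i\le m}\psi^2(\varepsilon_i)\Big)^{1/2}\ge cd\sqrt m\,E|\psi(\varepsilon)| .
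$$
Lemmas 4.3 and 4.2(iii) now give the first inequality below. The second follows directly from (7):
$$
P(|L|\le m)\le C\sqrt m\int\frac{G(y)-G(y-d)}{q(y)}\,d\nu(y),\qquad
V(\rho)^{-1/2}\le\int\frac gq\,d\nu . \tag{8}
$$
Taking for $\mu$ a point mass at a maximizer of $g$ also shows that
$$
V^*\le(2\sup g)^{-2}. \tag{9}
$$

• *Reduction to a pointwise inequality.* Let $b$ be a compactly supported Lipschitz density with distribution function $B$. Put
$$
\beta_k=\sup_y[B(y)-B(y-d_k)],\qquad u_k(y)=\frac{B(y)-B(y-d_k)}{\beta_k},\qquad u_0=\frac{b}{\sup b}.
$$
Suppose that, everywhere,
$$
u_0+\frac1{24}\sum_{k=1}^Ku_k\le1+\frac\eta2 . \tag{10}
$$
Let $g(y)=(1-\kappa)e^{-|y|/\sigma}/(2\sigma)+\kappa b(y)$, which belongs to $\mathcal G$. We have $q(y)\ge(1-\kappa)e^{-|y|/\sigma}/2$. Hence, as $\sigma\to\infty$ with $\kappa$ fixed, uniformly in $y$,
$$
\frac{g(y)}{2\kappa(\sup b)\,q(y)}\le\frac{u_0(y)}{1-\kappa}+o(1),\qquad
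\frac{G(y)-G(y-d_k)}{2\kappa\beta_k\,q(y)}\le\frac{u_k(y)}{1-\kappa}+o(1).
$$
Define $w_0$ and $24w_k$ as the $\nu$-integrals of the left-hand sides. Choose $\kappa$ small and then $\sigma$ large, independently of $\rho$. By (10), $\sum_kw_k\le1+\eta$.

Relations (8) and (9) give $e_0\le w_0^2$. Lemma 4.1(iii) and Theorem 3.1 give $R^*(d_k)\le C(\kappa\beta_k)^{-2}$. The other two assertions then follow from (8) and (3).

• *Construction of $b$.* It suffices to find compactly supported Lipschitz densities $b_t$ with the following properties as $t\to0$:

1. $\sup b_t\to\infty$, while $b_t$ stays bounded outside each neighborhood of $0$;
2. the distribution functions converge uniformly to a distribution function $B_0$;
3. the sum $\sum_{k\ge1}u_k$ computed from $B_0$ is at most $12$, and tends to $0$ as $y\to0$.

Indeed, take a neighborhood of $0$ on which this sum is at most $\eta$. For small $t$, (10) holds inside it because $u_0\le1$, and outside it because $u_0\to0$ uniformly.

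Since the jumps lie in distinct dyadic intervals,
$$
\sum_{k=1}^K\min(x/d_k,\,d_k/x)^{1/2}\le1+2\sum_{i\ge0}2^{-i/2}<8\qquad(x>0). \tag{11}
$$

For the unimodal example, let $b_t(y)$ be proportional to $\min\{y/t,\ y^{-1/2},\ (1-y)/t\}$ on $(0,1)$. Then $B_0(y)=\sqrt y$ on $[0,1]$. For $B_0$ we have $u_k(y)=0$ if $y\le0$, and $u_k(y)\le\min(y/d_k,d_k/y)^{1/2}$ if $y>0$. So (11) gives property 3. After fixing $t$, translate $b_t$ so that its mode is $0$. This preserves (10) and makes $g$ unimodal.

For the symmetric example, let $\Lambda(y)=(1-|y|)_+$ and, with $Z$ a normalizing constant,
$$
b_0(y)=\frac1Z\sum_{l=1}^Kd_l^{-1/2}\Lambda\Big(\frac{|y|-4l}{d_l}\Big),\qquad b_t(y)=(1-t)b_0(y)+t^{-1}\Lambda(y/t^2).
$$
A bump of index $l$ has mass $d_l^{1/2}/Z$ and height $d_l^{-1/2}/Z$. In particular, $\beta_k\ge\frac34d_k^{1/2}/Z$ for $B_0$. The interval $[y-1,y]$ meets at most one bump, and none if $|y|\le1$. If it meets a bump of index $l$, then $u_k(y)\le\frac43\min(d_l/d_k,d_k/d_l)^{1/2}$. Again (11) gives property 3. $\Diamond$

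### 3.3 Symmetric unimodal errors

Neither symmetry nor unimodality alone improves the worst case. Together they do.

**Theorem 3.3.** *(i) Let $g\in\mathcal G$ be symmetric and unimodal, and let the jumps be arbitrary. There is a regular loss such that*
$$
e_k\ge\underline e(\rho,d_k)\ge c\,\frac{\log(K+1)}K,\qquad 0\le k\le K .
$$

*(ii) For the jumps $d_k=(4K)^{-2(k-1)}$, $1\le k\le K$, there is a symmetric unimodal $g\in\mathcal G$ such that every $\rho\in\mathcal C$ satisfies*
$$
\min_{0\le k\le K}e_k\le C\,\frac{\log(K+1)}K .
$$

**Proof of Theorem 3.3.** *(i)* Take the center of symmetry to be $0$. For $j\ge0$, the density is non-increasing on $I_j$, so $s_j(\delta)$ is non-increasing in $\delta\ge0$.

Moreover, $z_j$ is $\delta$-good for every $\delta\ge0$. This is clear for $\delta=0$. For $\delta>0$, the right window has probability at least $p_jQ_j(\delta)/2$. The left window either contains $I_{j-1}$ or has at least the probability of the right one.

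• *The loss.* In this proof put $n=K+1$, $\omega=n/\log n$ and $r=n^{1/(2n)}\in(1,2)$. Then
$$
\sum_{l=1}^kr^l\le4\omega r^k,\qquad \log n\le r^n=\sqrt n\le\omega .
$$
Let $\mathcal D=\{0,d_1,\dots,d_K\}$. By symmetry, the indices $j\ge0$ carry half of $\|s(\delta)\|^2$. Choose $J=\{1,\dots,j^*\}$ so large that $t(\delta)=s(\delta)1_J$ satisfies
$$
p_0s_0(\delta)^2+\|t(\delta)\|^2\ge\|s(\delta)\|^2/4,\qquad\delta\in\mathcal D .
$$
Let $\delta_1=\max\mathcal D$. Let $\delta_{l+1}$ be the largest element of $\mathcal D$ with $\|t(\delta_{l+1})\|>2\|t(\delta_l)\|$, as long as one exists. This stops at an index $\ell\le n$. Define
$$
v_l=\frac{t(\delta_l)}{\|t(\delta_l)\|},\qquad
a_j=\Big(\sum_{l\le\ell}r^lv_{lj}^2\Big)^{1/2},\qquad
\mu=dG+n^{1/4}[0]+\sum_{j\in J}a_j\big([z_j]+[-z_j]\big).
$$
The loss $\rho_\mu$ is even and regular, and $\|\mu\|^2\le C\omega\sqrt n$. Fix $\delta\in\mathcal D$. We show that $\underline e(\rho_\mu,\delta)\ge c/\omega$.

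• *The central cell dominates.* If $p_0s_0(\delta)^2\ge\|s(\delta)\|^2/8$, apply (6) using only the atom at $0$.

• *The other cells dominate.* Otherwise $\|t(\delta)\|^2\ge\|s(\delta)\|^2/8$. We also have $\delta<z_1$, because $\delta\ge z_1$ would give $p_0Q_0(\delta)^2=1/4\ge H(\delta)/4$.

Let $k$ be the largest index with $\delta_k\ge\delta$. Then $t(\delta)\ge t(\delta_k)$ coordinatewise, and $\|t(\delta)\|\le2\|t(\delta_k)\|$. Write $a=a'+a''$ with $a'_j=(\sum_{l\le k}r^lv_{lj}^2)^{1/2}$. Let $\mu'$ be $\mu$ with $a'$ in place of $a$. We have
$$
\|\mu'\|^2\le C\omega r^k,\qquad\langle a',s(\delta)\rangle\ge r^{k/2}\|t(\delta)\|/2 . \tag{12}
$$
If $\delta=0$, then $k=\ell$ and $\mu'=\mu$, so (6) finishes the proof.

Now let $\delta>0$ and $d\in[\delta,2\delta]$. For $l>k$ we have $v_{lj}\le2^{k-l}s_j(0)/\|t(\delta_k)\|$. Hence
$$
0\le a_j''\le\Big(\sum_{l>k}r^lv_{lj}^2\Big)^{1/2}\le\frac{2r^{k/2}s_j(0)}{\|t(\delta)\|}.
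$$
Put $T=\delta^2\|t(\delta)\|^2\in[H(\delta)/8,1]$. Multiply the loss by $\sqrt T/(4r^{k/2})$, which does not change $L$. Denote the rescaled $a''$ by $\alpha$. Then
$$
p_j\alpha_j\le\delta g(z_j)/2,\qquad\|\alpha\|^2\le\omega\sqrt n\,T . \tag{13}
$$

Split $\xi^+/d=\xi'+\xi''$ according to $\mu=\mu'+(\mu-\mu')$. By (12) and Lemma 4.5, $\xi'\ge\zeta$, where $E\zeta\ge T/64$ and $\operatorname{Var}\zeta\le C\omega T$.

Since $g\ge g(z_j)$ on $[z_j-\delta/2,z_j]$, (13) allows us to choose events $A_j\subset\{z_j-\delta/2\le\varepsilon<z_j\}$ of probability $p_j\alpha_j$. By (1), $\xi''\ge M+W$ almost surely, where
$$
M=\operatorname{sign}(\varepsilon)\sum_{j\in J}\alpha_j1_{|\varepsilon|>z_j},\qquad W=\frac12\sum_{j\in J}\alpha_j1_{A_j}.
$$
Let $\theta=T/256$. With the notation of Lemma 4.2,
$$
EL^+\le\mathsf N(\zeta-2\theta)+\mathsf N(M+W+2\theta)\le\frac{C\omega}T+\frac{\mathsf D(M+W+\theta)}\theta . \tag{14}
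$$

The variance of $M$ is too large for Kingman's bound to suffice here. We use instead that $W$ compensates $M$ at every level. For $x>0$ put
$$
F(x)=\sum_{\alpha_j\le x}p_j\alpha_j^2,\qquad \sigma(x)=E[M^2;|M|\le x].
$$
On $\{|M|\le x\}$, only terms with $\alpha_j\le x$ contribute to $M$. As $P(|\varepsilon|>z_j)=4p_j$, Lemma 4.1(i) gives $\sigma(x)\le48F(x)$.

Let $W_x$ be the part of $W$ with $\alpha_j\le x$. Then $EW_x=F(x)/2$ and, by the same lemma, $EW_x^2\le3xF(x)$. The inequality $w\wedge x\ge w/3-w^2/(36x)$, valid for $w\ge0$, yields
$$
E[W\wedge x]\ge F(x)/12\ge c\,\sigma(x).
$$
So $E[(W+\theta)\wedge x]$ equals $x$ for $x\le\theta$, and is at least $c(\theta+\sigma(x))$ for $x>\theta$. By Lemma 4.4 and (13),
$$
\mathsf D(M+W+\theta)\le8\theta+C\int\frac{d\sigma}{\theta+\sigma}\le8\theta+C\log\Big(1+\frac{48\|\alpha\|^2}\theta\Big)\le C\log n .
$$
Thus (14) gives $EL^+\le C\omega/H(\delta)$, and the same holds for $L^-$ by symmetry. Lemma 4.3, (2) and Theorem 3.1 complete the proof of (i).

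*(ii)* • *The density.* Put $\gamma=1/(4K)$, so that $d_k=\gamma^{2k-2}$, and put $\pi_k=\gamma^{3k-3}$. Let $y_0=0$, $y_1=1$ and $y_{k+1}=y_k+d_k/\gamma$ for $1\le k\le K$. Consider the step density
$$
\bar g(y)=\gamma^{l-1}/Z\quad\text{for }y_{l-1}\le|y|<y_l,\quad1\le l\le K+1,
$$
where $Z=2(1+\sum_{k=1}^K\pi_k)\in[4,4.04]$.

Take a positive, Lipschitz, symmetric unimodal density $\tilde g$ with Laplace tails, within $\gamma\pi_K/16$ of $\bar g$ in total variation. If $\tilde q$ is its function $q$, then $\kappa=\sup\tilde g/\tilde q$ is finite. For $0<t\le\min\{\gamma\pi_K/16,\ 1/(\kappa K)\}$, let
$$
g(y)=(1-t)\tilde g(y)+t^{-1}\Lambda(y/t^2).
$$
This density is symmetric, unimodal and in $\mathcal G$. It is within $\gamma\pi_K/8$ of $\bar g$ in total variation. Under both $g$ and $\bar g$, direct calculation gives, for $1\le k\le K$,
$$
P(y_k-d_k\le\varepsilon\le y_k)\ge\frac{\pi_k}5,\qquad
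P(\varepsilon\ge y_k-d_k)\le\pi_k,\qquad
P(\varepsilon\ge y_k+2d_k)\ge\frac{\pi_k}{16}. \tag{15}
$$
By Lemma 4.1(iii) and Theorem 3.1, $R^*(d_k)\le C/\pi_k$ under $g$.

• *A variance bound.* Fix $\rho\in\mathcal C$ and define
$$
A_l=\psi(y_l+d_l)-\psi(-y_l-d_l),\qquad\Sigma_k=\sum_{l\le k}\pi_lA_l^2 .
$$
The sequence $A_l$ is non-decreasing. Let $0\le d\le d_k$, with $\Psi=\psi$ if $d=0$, and let $X,X'$ be independent copies of $\Psi(\varepsilon)$.

For $l\le k$, the values $\psi(\pm(y_l+d_l))$ enclose the median $\Psi(0)$ of $X$. One of them is at distance at least $A_l/2$ from it. By (15) and symmetry, $P(|X-X'|\ge A_l/2)\ge\pi_l/32$. Since $\pi_{l+1}\le\pi_l/2$, integrating the quantile function of $|X-X'|$ gives, under either density,
$$
E\big[(X-X')^2\wedge A_k^2\big]\ge c\,\Sigma_k . \tag{16}
$$

• *The regression parameters.* We have $\int g\,d\mu\le\kappa\int q\,d\mu+A_1/t$. By (7) and (9),
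$$
\sqrt{e_0}\le\frac1{2K}+\frac{A_1}{2\sqrt{E\psi^2(\varepsilon)}} .
$$
If $A_1=0$ the theorem follows, so assume $A_1>0$. Then (16), with $d=0$ and $k=K$, gives
$$
e_0\le1/K+C\,\Sigma_1/\Sigma_K . \tag{17}
$$

• *The change-points.* Let $d=d_k$ and $x_k=\pi_kA_k^2/\Sigma_k$. We claim that
$$
e_k\le C(x_k+\gamma). \tag{18}
$$
Work first under $\bar g=\sum_{l=1}^{K+1}c_l1_{[-y_l,y_l]}$, where $0<c_l\le\gamma^{l-1}$. Draw $l$ with probability $2y_lc_l$, and then $\varepsilon$ uniformly on $[-y_l,y_l]$. Put $\varepsilon'=\varepsilon-2y_l$ if $\varepsilon>y_l-d$, and $\varepsilon'=\varepsilon$ otherwise. Then $\varepsilon'$ has the law of $\varepsilon-d$.

The probability that component $l$ is drawn and $\varepsilon'\ne\varepsilon$ is $c_ld\le\pi_k\gamma^{l-k}$. These probabilities sum to at most $2\gamma\pi_k$ over $l>k$. The components $l\le k$ contribute to the mean of $\Psi(\varepsilon)-\Psi(\varepsilon')\ge0$ at most
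$$
\Delta=\sum_{l\le k}\pi_k\gamma^{l-k}A_l=\sqrt{\pi_k}\sum_{l\le k}\gamma^{(k-l)/2}\sqrt{\pi_l}\,A_l .
$$
Separating the term $l=k$ and applying the Cauchy–Schwarz inequality gives $\Delta^2\le2\pi_k\Sigma_k(x_k+2\gamma)$.

Take $m$ independent pairs $(\varepsilon_i,\varepsilon_i')$. The variables $d\sum\Psi(\varepsilon_i)$ and $-d\sum\Psi(\varepsilon_i')$ have the laws of $S_m$ and $S_{-m}$. If both are non-negative, then
$$
0\le\sum\Psi(\varepsilon_i)\le\sum[\Psi(\varepsilon_i)-\Psi(\varepsilon_i')].
$$
By Markov's inequality, under $\bar g$,
$$
1-P(S_m<0)-P(S_{-m}<0)\le2m\gamma\pi_k+\frac18+P\Big(0\le\sum_{i\le m}\Psi(\varepsilon_i)\le8m\Delta\Big). \tag{19}
$$
Esseen's (1968) concentration inequality states that, for i.i.d. $X_i$ and $u>0$,
$$
\sup_xP\Big(x\le\sum_{i\le m}X_i\le x+u\Big)\le Cu\,\big(mE[(X_1-X_2)^2\wedge u^2]\big)^{-1/2}.
$$
If $m\ge1/\pi_k$, then $8m\Delta\ge A_k$. By (16), the last term of (19) is then at most $C\sqrt{m\pi_k(x_k+\gamma)}$. Hence, for a universal $c_*\in(0,1]$, the right side of (19) is at most $1/2$ whenever
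$$
\frac1{\pi_k}\le m\le\frac{c_*}{\pi_k(x_k+\gamma)} .
$$
Such $m$ are at most $1/(\gamma\pi_K)$. So passing from $\bar g$ to $g$ changes each of the probabilities $P(S_{\pm m}<0)$ by at most $1/8$. Under $g$, their sum is therefore at least $1/4$.

If $x_k+\gamma\le c_*/2$, sum over this range of $m$. By (2) and Lemmas 4.3 and 4.2(i),
$$
R(\rho,d_k)\ge\frac{EL^++EL^-}4\ge\frac c{\pi_k(x_k+\gamma)},
$$
which proves (18). If $x_k+\gamma>c_*/2$, then (18) holds because $e_k\le1$.

• *Conclusion.* For $k\ge2$ we have $x_k=1-\Sigma_{k-1}/\Sigma_k\le\log(\Sigma_k/\Sigma_{k-1})$. Summing (18) gives
$$
\sum_{k=1}^Ke_k\le C\big(2+\log(\Sigma_K/\Sigma_1)\big).
$$
If $e_0\le2/K$ there is nothing to prove. Otherwise (17) gives $\Sigma_K/\Sigma_1\le CK$, and the last sum is at most $C\log(K+1)$. $\Diamond$

**Corollary 3.1.** *Let $\mathcal E=\sup_{\rho\in\mathcal C}\min_{0\le k\le K}e_k$.*

*(i) Fix any nonzero jumps. Let $N$ be the number of intervals $[2^i,2^{i+1})$ that contain some $|d_k|$. The infimum of $\mathcal E$ over $\mathcal G$ is of order $N^{-2}$. So are its infima over the unimodal members and over the symmetric members of $\mathcal G$.*

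*(ii) The infimum of $\mathcal E$ over all choices of $K$ jumps and all symmetric unimodal $g\in\mathcal G$ is of order $\log(K+1)/K$.*

**Proof of Corollary 3.1.** Apply Theorem 3.2(i), with equal weights, to the left endpoints of the $N$ intervals. Apply Theorem 3.2(ii) to one jump from each interval. This proves (i), and (ii) is Theorem 3.3. $\Diamond$

**Remarks. 1.** Suppose that $g$ is log-concave and $\rho=-\log g$ belongs to $\mathcal C$. Then $e_0=1$ (Feng et al., 2024, Theorem 2), and $e_k\ge c$ for every jump, by the following classical argument. Let $h=1-\int\sqrt{g(y)g(y+d)}\,dy$. The supermartingales $e^{-S_{\pm m}/2}$ have mean $(1-h)^m$, so $P(|L|\ge m)\le2(1-h)^m$ and $R\le3/h$. For any loss, the difference $\beta(1)-\beta(0)$ in the proof of Theorem 3.1 is bounded by a total variation distance, hence by $\sqrt{2mh}$. So $R^*\ge c/h$.

**2.** The losses of efficiency above come from using a single criterion. Compute the M-estimator $K+1$ times, with the losses $\rho_{\mu_{d_k}}$ of (5). Keep the regression parameters from fit $0$ and $\hat\tau_k$ from fit $k$. Then every efficiency is at least $c$.

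**3.** For the densities of Theorem 3.2(ii), a loss with $e_0\ge(1-\eta)^2$ has $e_k\le C\eta^2$ for all $k\ge1$. This holds already for $K=1$, for any given jump. Tuning the loss for the regression parameters therefore gives no guarantee of efficiency for the change-point.

**4.** Suppose that $K=1$ and the jump is only known to lie in $[a,Aa]$. Apply Theorem 3.2 to the jumps $2^ia$ in this range. The best efficiency that a fixed convex loss guarantees over the range is, in the worst case over $\mathcal G$, of order $(1+\log A)^{-2}$.

**5.** The lower bounds on the error allow the loss to depend on $g$ and on the jumps. The upper bounds use this knowledge, and we do not study how to estimate the loss. We have not optimized the constants.

## 4 Appendix: Lemmas

The first lemma collects the properties of the cells.

**Lemma 4.1.** *(i) For $a\ge0$, $\ \sum_{i,j}a_ia_j\min(p_i,p_j)\le12\|a\|^2$.*

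*(ii) If $\phi$ is non-decreasing and $E\phi^2(\varepsilon)<\infty$, then $\frac12\|d\phi\|^2\le\operatorname{Var}\phi(\varepsilon)\le24\|d\phi\|^2$.*

*(iii) If $q\le u$ on an interval $I$ of length $d$, then $H(d)\ge P(\varepsilon\in I)^2/(4u)$.*

**Proof of Lemma 4.1.** *(i)* The symmetric matrix $\min(p_i,p_j)/\sqrt{p_ip_j}$ has row sums at most $2(1+2\sum_{l\ge1}2^{-l/2})<12$.

*(ii)* By Fubini's theorem,
$$
\operatorname{Var}\phi(\varepsilon)=\iint G(y\wedge y')\,[1-G(y\vee y')]\,d\phi(y)\,d\phi(y').
$$
The integrand is non-negative, at least $p_j/2$ on $I_j\times I_j$, and at most $2\min(p_i,p_j)$ on $I_i\times I_j$. Now use (i).

*(iii)* The cells meeting $I$ have $p_j\le u$, so their total probability is at most $4u$. Summing over them gives $P(\varepsilon\in I)\le\sum p_jQ_j(d)\le\sqrt{4uH(d)}$. $\Diamond$

For a walk $(T_m)_{m\ge0}$ with $T_0=0$ and i.i.d. steps distributed as $X$, put
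$$
\mathsf N(X)=\sum_{m\ge1}P(T_m<0),\qquad\mathsf D(X)=E\big[-\inf_{m\ge0}T_m\big].
$$
The quantity $\mathsf N(X)$ is non-increasing in $X$. Also $\mathsf N(X+X')\le\mathsf N(X)+\mathsf N(X')$, whatever the joint law of $X$ and $X'$.

**Lemma 4.2.** *Let $X$ have positive mean and finite variance, and let $L_X$ be the first minimizer of the walk.*

*(i) $EL_X=\mathsf N(X)$.*

*(ii) $\mathsf N(X+\theta)\le\mathsf D(X)/\theta$ for $\theta>0$, and $\mathsf N(X)\le2\operatorname{Var}X/(EX)^2$.*

*(iii) $P(L_X\le m)\le2m\,EX/E(T_m)_+$ for $m\ge1$.*

**Proof of Lemma 4.2.** We use three classical facts.

- By Sparre Andersen's principle, $L_X$ has the law of $\#\{m\ge1:T_m<0\}$ (Feller, 1971, XII.8).
- By the identity of Kac and Spitzer, $\mathsf D(X)=\sum_mE(T_m)_-/m$ (Spitzer, 1956).
- By Kingman (1962), $\mathsf D(X)\le\operatorname{Var}X/(2EX)$.

The first fact gives (i). Summing $P(T_m+m\theta<0)\le E(T_m)_-/(m\theta)$ gives the first part of (ii). Applying it to $X-EX/2$ with $\theta=EX/2$ gives the second.

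For (iii), let $\underline T_j=\inf_{i\ge j}T_i$. The variable $\underline T_{2m}-\underline T_0$ is non-negative and has mean $2mEX$. Delete the steps $m+1,\dots,2m$. The resulting walk $T'$ has the law of $T$ and is independent of $T_{2m}-T_m$. If $T'$ attains its minimum in $[0,m]$, then
$$
\underline T_{2m}=T_{2m}-T_m+\inf_{i\ge m}T_i'\ge T_{2m}-T_m+\underline T_0 .
$$
Taking expectations gives $2mEX\ge E(T_m)_+\,P(L_X\le m)$. $\Diamond$

Convexity of the loss reduces the two-sided problem to the one-sided ones.

**Lemma 4.3.** *For $\rho\in\mathcal C$ and $m\ge0$, $\ P(|L|\le m)\le P(L^\pm\le2m)$. In particular, $E|L|\ge EL^\pm/2$. If $\rho$ is regular, then $|L|\le L^++L^-$ almost surely.*

**Proof of Lemma 4.3.** Convexity gives $\rho(y-d)-\rho(y)\ge-[\rho(y+d)-\rho(y)]$. On the left half of the walk, replace each step $\xi^-$ by $-\xi^+$ computed from the same error. This gives a walk $\bar S\le S$ that equals $S$ on $[0,\infty)$. Its increments $\bar S_j-\bar S_{j-1}$, $j\in\mathbb Z$, are i.i.d. copies of $\xi^+$. If $|L|\le m$, then
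$$
\min_{|j|\le m}\bar S_j\le\min_{|j|\le m}S_j\le\inf_{j\ge m}\bar S_j .
$$
So the walk $\bar S$ started at time $-m$ attains its minimum within $2m$ steps. The argument for $L^-$ is symmetric.

For a regular loss the steps have continuous laws. The minimizers are then unique, and $L\in\{L^+,-L^-\}$. $\Diamond$

The next lemma replaces the mean drift in Kingman's bound by a truncated mean. Truncated means play a similar role in the finiteness criteria of Erickson (1973) and of Kesten and Maller (1996).

**Lemma 4.4.** *Let $M$ and $W$ be bounded, with any joint law such that $EM=0$ and $W>0$. Put $\Phi(x)=E[W\wedge x]$. Then, with $0/0=0$,*
$$
\mathsf D(M+W)\le8A,\qquad\text{where }A=E\big[M^2/\Phi(|M|)\big].
$$

**Proof of Lemma 4.4.** Let $\vartheta(u)=u/\Phi(u)$ for $u>0$ and $\vartheta(u)=0$ otherwise, and let $\Theta(x)=\int_{-\infty}^x\vartheta$. Since $\Phi$ is concave, $\vartheta$ is non-decreasing and $\Theta$ is convex. Since $\vartheta(u)/u$ is non-increasing on $(0,\infty)$, $\vartheta$ is subadditive there. Hence $|\vartheta(x+u)-\vartheta(x)|\le\vartheta(|u|)$ for all real $x,u$. As $EM=0$, it follows that
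$$
E\Theta(x-2M)\le\Theta(x)+E\big[2|M|\,\vartheta(2|M|)\big]\le\Theta(x)+4A .
$$
For $x>0$, convexity gives $\Theta(x-2W)\le(1-(W\wedge x)/x)\,\Theta(x)$. Also $\Theta(x)\ge x^2/(2\Phi(x))$. Thus $E\Theta(x-2W)\le\Theta(x)-x/2$, and this also holds at $x=0$. Averaging the two bounds, by convexity,
$$
E\Theta(x-M-W)\le\Theta(x)-x/4+2A,\qquad x\ge0 .
$$
Let $D_0=0$ and $D_{m+1}=(D_m-M_{m+1}-W_{m+1})_+$, with independent copies $(M_i,W_i)$ of $(M,W)$. The last inequality and $\Theta\ge0$ give $\sum_{i<m}ED_i\le8mA$. The variable $D_m$ has the law of $-\min_{i\le m}T_i$ for the walk with steps $M+W$. So $ED_m$ increases to $\mathsf D(M+W)$, and the claim follows. $\Diamond$

The last lemma evaluates the losses built on good points.

**Lemma 4.5.** *Let $\delta\ge0$, and let $a\ge0$ be a nonzero, finitely supported sequence. Let $\mu$ be a finite measure with mass at least $a_j$ at a $\delta$-good point $y_j$ of each $I_j$. Consider the loss $\rho_\mu$.*

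*(i) If $\delta=0$, then $V(\rho_\mu)\le C\|\mu\|^2/\langle a,s(0)\rangle^2$.*

*(ii) If $d\ge\delta>0$, there are variables $\zeta^\pm\le\xi^\pm/d$ with $E\zeta^\pm=\langle a,Q(\delta)\rangle/8$ and $\operatorname{Var}\zeta^\pm\le36\|\mu\|^2$. If moreover $\rho_\mu$ is regular, then $R(\rho_\mu,d)\le C\|\mu\|^2/\langle a,Q(\delta)\rangle^2$.*

**Proof of Lemma 4.5.** By Lemma 4.1(ii), $E\psi^2(\varepsilon)\le24\|\mu\|^2$. If $\delta=0$, then $\int g\,d\mu\ge\langle a,s(0)\rangle/2$, which gives (i).

For (ii), choose events
$$
A_j^+\subset\{y_j-\delta/2\le\varepsilon<y_j\},\qquad A_j^-\subset\{y_j<\varepsilon\le y_j+\delta/2\},
$$
each of probability $p_jQ_j(\delta)/4$. Put
$$
W^\pm=\frac12\sum_ja_j1_{A_j^\pm},\qquad\zeta^\pm=\pm\psi(\varepsilon)+W^\pm .
$$
By (1), $\zeta^\pm\le\xi^\pm/d$, and the mean of $\zeta^\pm$ is as stated. Lemma 4.1(i) gives $E(W^\pm)^2\le\|a\|^2\le\|\mu\|^2$. Hence $\operatorname{Var}\zeta^\pm\le(\sqrt{24}+1)^2\|\mu\|^2\le36\|\mu\|^2$.

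For a regular loss, (2) and Lemmas 4.3 and 4.2 give
$$
R(\rho_\mu,d)\le1+\mathsf N(\zeta^+)+\mathsf N(\zeta^-)\le1+C\|\mu\|^2/\langle a,Q(\delta)\rangle^2 .
$$
The term $1$ is absorbed because $\langle a,Q(\delta)\rangle\le\|a\|\le\|\mu\|$. $\Diamond$
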